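# A Uniform Weyl Law and Sub-Nyquist Spectral Estimation for Underspread Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The time-dependent spectrum of a nonstationary random process is often of most interest where it is small. The theory of underspread processes says little about these regions, because its error bounds scale with the peak or the energy of the whole spectrum. We remove this restriction. Consider any process of length $N$ whose expected ambiguity function is supported on a centered rectangle of $S$ lags, and let $\sigma=S/N$. We prove a Weyl law with a universal remainder. At every level, the fraction of Karhunen–Loève eigenvalues above that level differs by at most $C\sqrt\sigma$ from the fraction of the time-frequency plane where the spectrum is above it. No lower bound on the spectrum and no nondegeneracy condition is needed. The order $\sqrt\sigma$ is sharp for the real part of the Rihaczek spectrum. For the Wigner–Ville spectrum and fixed $S$, the worst-case remainder is $N^{-2/3}$, up to a logarithmic factor. We also show that the two spectra agree in relative terms on most of the plane. Finally, we construct an estimator that uses $P$ linear measurements of one Gaussian realization. Outside any prescribed fraction of the plane, its relative mean-square error is $O((S/P)\log^2(P/S))$ at every dynamic range. No estimator based on $P$ nonadaptive linear measurements improves on the order $S/P$.

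## I. Introduction

A time-dependent power spectrum is often needed most where it is small. A cognitive radio looks for time-frequency (TF) regions that are nearly free of energy, and a detector looks for weak components next to strong ones. In such problems an error is acceptable only if it is small relative to the *local* value of the spectrum.

The standard model in which a time-dependent spectrum is meaningful is the *underspread* process [2]–[4]. Its expected ambiguity function (EAF) is confined to $S$ lags around the origin, with $S$ much smaller than the signal length $N$. Three approximations make this model useful. First, the common spectra, such as the Rihaczek spectrum (RS) and the Wigner–Ville spectrum (WVS), nearly coincide. Second, their values act as the Karhunen–Loève (KL) eigenvalues of the process. Third, they can be estimated from one realization.

Jung, Tauböck, and Hlawatsch [1] built on this theory to treat *TF sparse* processes, whose spectrum is small on most of the plane. For an exactly supported EAF, they bounded the mean-square error (MSE) of a minimum variance unbiased (MVU) estimator by $S/N$ times the energy of the RS. They also developed a compressive version that works with samples of the ambiguity function. These samples are quadratic functions of the full signal, and sub-Nyquist acquisition was left aside.

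All three approximations are known with *absolute* errors, given by a power of the spread $\sigma=S/N$ times a norm of the entire spectrum. For a TF sparse process, such an error can exceed the spectrum itself on most of the plane. For the MVU estimator this actually happens (Section VI-C). It has therefore been unclear whether the low-level part of a spectrum has a meaning, and whether it can be estimated.

We show that all three approximations hold with errors that are independent of the dynamic range.

1. The RS and the WVS agree in relative terms, and Gaussian atoms are eigenvectors in relative terms, outside a small fraction of the plane (Theorem 1).
2. The distribution functions of the KL eigenvalues and of the spectrum differ by at most $C\sqrt\sigma$, uniformly over all levels and all underspread processes. This is sharp for the RS (Theorem 2). For the WVS and fixed $S$, the sharp exponent is $2/3$ (Theorem 3).
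3. About $S/\epsilon^2$ linear measurements of one realization are necessary and, up to logarithms, sufficient for relative accuracy $\epsilon$ on most of the plane (Theorems 4 and 5).

The second result is a Weyl law, or Szegő theorem. Classical versions describe the limit for a fixed symbol [5], [10], and quantitative versions for TF operators have errors that depend on the symbol and the test function [6], [11]. Remainders for eigenvalue counts normally require a nondegenerate level set, or involve the area of an energy layer around it [7]–[9]. The exponents $1/2$ and $2/3$ already occur in [7] and [8], where they govern the width of that layer. For a spectrum with deep holes, however, the layer covers most of the plane. To our knowledge, no remainder that is uniform over all underspread symbols and all levels has been available.

On the statistical side, compressive spectral estimators that operate directly on the signal were developed for stationary processes [20], [21]. Leakage from strong into weak components is a classical concern in the stationary case [19]. The theory of locally stationary processes in [22], [23] assumes a spectrum or covariance bounded away from zero and infinity.

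Our main tool is a pointwise Bernstein inequality for derivatives of all orders. It descends from the lemmas of Boole, Loomis, and Cartan [15], [16], and its proof uses Kolmogorov's weak-type principle [17]. Counting eigenvalues with coherent states is a known method [13]. The use of elongated TF cells goes back to Fefferman and Phong [12], and $N^{-2/3}$ is the Airy scale of the Wigner distribution [14].

Section II fixes the setting. Sections III and IV contain the relative approximations and the Weyl laws. Section V presents the compressive estimator and its MSE bounds, and Section VI works out three examples. The longer derivations are collected in the appendices.

*Notation.* We write $j=\sqrt{-1}$, $[N]=\{0,\dots,N-1\}$, and $a\wedge b=\min\{a,b\}$. The TF plane is $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, with points $z=(t,f)$, and $|\mathcal Z|$ is the area of a set. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $^H$ the Hermitian transpose. For $\alpha=(\alpha_1,\alpha_2)$, the derivative $\partial^\alpha$ has order $|\alpha|=\alpha_1+\alpha_2$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

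## II. EAF, RS, and WVS

### A. Underspread Processes

Let $\mathbf x\in\mathbb C^N$ be a zero-mean process with correlation matrix $\boldsymbol\Gamma={\rm E}\{\mathbf x\mathbf x^H\}$. Gaussianity is needed only for the estimation results. Fix integers $M,L\ge1$ and put
$$S=(2M+1)(2L+1),\qquad \sigma=S/N,\qquad \tau=\sqrt{ML/N}.$$
We assume $\sigma\le1$ and note that $\sqrt\sigma/3\le\tau\le\sqrt\sigma/2$.

The TF shift matrices act by $(\mathbf S_{m,l}\mathbf x)[n]=e^{j2\pi l(n-m/2)/N}x[(n-m)\bmod N]$. Let $\mathcal U$ be the set of all Hermitian matrices of the form
$$\mathbf H=\sum_{|m|\le M}\sum_{|l|\le L}h_{m,l}\,\mathbf S_{m,l}.\tag{1}$$
We have $\boldsymbol\Gamma\in\mathcal U$ exactly when the EAF is supported on the lag rectangle $|m|\le M$, $|l|\le L$. On that rectangle the EAF equals $Nh_{m,l}e^{-j\pi ml/N}$. Since $\mathbf I\in\mathcal U$, additive white noise is included.

The WVS and the RS of $\mathbf H\in\mathcal U$ are
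$$W(z)=\sum_{m,l}h_{m,l}\,e^{j2\pi(lt-mf)},\qquad R(z)=\sum_{m,l}h_{m,l}\,e^{-j\pi ml/N}e^{j2\pi(lt-mf)}.\tag{2}$$
The WVS is real, and $R(n/N,k/N)$ is the discrete RS of [1]. The two spectra are related by
$$R=\exp\Big(-\frac{j}{4\pi N}\,\partial_t\partial_f\Big)W.\tag{3}$$

### B. Gaussian Atoms

Let $G$ be a random vector in $\mathbb R^2$ with density $2e^{-2\pi\|w\|^2}$. Let $\mathbf B$ be a real $2\times2$ matrix with $\det\mathbf B=1/N$. With $Nf$ regarded as frequency, there is a unit-norm Gaussian function $\varphi_{z,\mathbf B}\in L^2(\mathbb R)$ whose Wigner distribution is the law of $z+\mathbf BG$. It is unique up to a phase. We sample and periodize it:
$$\mathbf g_{z,\mathbf B}=\Pi\varphi_{z,\mathbf B},\qquad(\Pi\phi)[n]=N^{-1/2}\sum_{r\in\mathbb Z}\phi(n/N+r).$$
The matrix matched to the lag rectangle is $\mathbf B_0={\rm diag}(\tau/L,\tau/M)$, with $\|\mathbf B_0\|\le\tau$. We denote its atoms by $\mathbf g_z$. Up to a phase,
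$$g_z[n]=\Big(\frac{2L}{MN}\Big)^{1/4}\sum_{n'\equiv n\ ({\rm mod}\ N)}e^{-\pi\frac{L}{MN}(n'-Nt)^2}e^{j2\pi fn'}.\tag{4}$$
The following facts are derived in Appendix A.

**Lemma 1.** *Let $\|\mathbf B\|\le1$.*

*(a) We have $\int_{\mathbb T^2}\mathbf g_{z,\mathbf B}\mathbf g_{z,\mathbf B}^H\,dz=\mathbf I/N$ and $\big|\|\mathbf g_{z,\mathbf B}\|^2-1\big|\le C\|\mathbf B\|^2$.*

*(b) Let $\mathbf H\in\mathcal U$ and $b(w)=W(z+\mathbf Bw)$. If $|\partial^\alpha b(0)|\le\delta K^{|\alpha|}$ for all $\alpha\ne0$, then*
$$\|\mathbf H\mathbf g_{z,\mathbf B}-W(z)\mathbf g_{z,\mathbf B}\|\le C_K\,\delta,$$
*where $C_K$ depends only on $K$.*

## III. Relative Underspread Approximations

### A. A Pointwise Bernstein Inequality

Bernstein's inequality bounds the derivatives of $W$ by its maximum. We need to bound them by the value of $W$ at the same point. For $\mathbf H\ne\mathbf 0$, let $\Lambda(z)$ be the smallest $\lambda\ge0$ such that
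$$|\partial^\alpha W(z)|\le(\lambda L)^{\alpha_1}(\lambda M)^{\alpha_2}\,|W(z)|\quad\text{for all }\alpha\neq0,\tag{5}$$
with $\Lambda(z)=\infty$ if there is none.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that $|\{z:\Lambda(z)>\lambda\}|\le C_0/\lambda$ for all nonzero $\mathbf H\in\mathcal U$ and all $\lambda>0$.*

The proof is given in Appendix B. Two consequences will be used repeatedly. First, integrating the tail bound gives, for $s>0$,
$$\int_{\mathbb T^2}(1\wedge s\Lambda)^2\,dz=\int_0^12u\,|\{s\Lambda>u\}|\,du\le2C_0s.\tag{6}$$
Second, suppose that $\tau\Lambda(z)\le1$. For $\mathbf B=\mathbf B_0$, inequality (5) reads $|\partial^\alpha b(0)|\le(\tau\Lambda(z))^{|\alpha|}|W(z)|$. Lemma 1(b) with $K=1$ and the series expansion of (3) then give
$$\|\mathbf H\mathbf g_z-W(z)\mathbf g_z\|\le C\tau\Lambda(z)\,|W(z)|,\qquad|R(z)-W(z)|\le\tfrac1{10}\tau^2\Lambda(z)^2\,|W(z)|.\tag{7}$$

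### B. Approximate Eigenvectors and Equivalence of Spectra

**Theorem 1.** *Let $\mathbf H\in\mathcal U$ be nonzero and $0<\epsilon\le1/2$. Outside a set of area at most $C\sqrt\sigma/\epsilon$,*
$$\|\mathbf H\mathbf g_z-W(z)\mathbf g_z\|\le\epsilon\,|W(z)|,\qquad|R(z)-W(z)|\le\epsilon^2\,|W(z)|.\tag{8}$$
*If $\mathbf H$ is a correlation matrix, then also $W(z)>0$ outside this set.*

*Proof.* By (7), both inequalities hold where $\tau\Lambda\le c\epsilon$. Lemma 2 bounds the area of the remaining set. We may assume that $\sigma$ is small, since otherwise the assertion is void. Then $\|\mathbf g_z\|>1/2$. If $\mathbf H\succeq\mathbf 0$ and $W(z)<0$, we have $\|(\mathbf H-W(z)\mathbf I)\mathbf g_z\|\ge|W(z)|\,\|\mathbf g_z\|$, which contradicts (8). Finally, $W(z)\ne0$ wherever $\Lambda(z)$ is finite. ∎

## IV. Eigenvalue Bounds

Let $\mathcal N(\mathbf H,\xi)$ be the number of eigenvalues of $\mathbf H$ that exceed $\xi$. For a real function $F$ on $\mathbb T^2$, define
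$$D(\mathbf H,F)=\sup_{\xi\in\mathbb R}\Big|\frac{\mathcal N(\mathbf H,\xi)}N-|\{z:F(z)>\xi\}|\Big|.$$
This distance treats all levels alike, however far they lie below the peak. For $F=W$ or $F=\Re R$, replacing the area by the fraction of grid points $(n/N,k/N)$ changes it by at most $(M+L+2)/N$. This follows by counting level crossings in each variable.

### A. A Bound for Both Spectra

**Theorem 2.** *For every $\mathbf H\in\mathcal U$,*
$$D(\mathbf H,W)\le C\sqrt\sigma,\qquad D(\mathbf H,\Re R)\le C\sqrt\sigma.$$
*If $M,L\ge2$ and $\sigma\le c$, some correlation matrix in $\mathcal U$ has $D(\boldsymbol\Gamma,\Re R)\ge c\sqrt\sigma$.*

*Proof.* Since $\mathbf H-\xi\mathbf I\in\mathcal U$, it suffices to consider $\xi=0$ and $\mathbf H\ne\mathbf 0$. Let $\mathbf P_+$ project onto the eigenvectors with positive eigenvalues. For an atom $\mathbf g=\mathbf g_{z,\mathbf B}$ with $\|\mathbf B\|\le1$, put
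$$\rho=\|\mathbf H\mathbf g-W(z)\mathbf g\|/|W(z)|.$$
The spectral theorem gives $\|(\mathbf I-\mathbf P_+)\mathbf g\|\le\rho$ if $W(z)>0$, and $\|\mathbf P_+\mathbf g\|\le\rho$ if $W(z)<0$. With Lemma 1(a), we obtain
$$\Big|\|\mathbf P_+\mathbf g\|^2-1_{\{W(z)>0\}}\Big|\le C\|\mathbf B\|^2+C(1\wedge\rho)^2.\tag{9}$$
Take $\mathbf B=\mathbf B_0$ and integrate over $z$. Lemma 1(a) gives $\int\|\mathbf P_+\mathbf g_z\|^2dz=\mathcal N(\mathbf H,0)/N$. By (7) and (6), the right side of (9) has integral at most $C\tau$. This proves the bound for $W$.

By (7), $\Re R$ and $W$ have the same sign where $\tau\Lambda\le1$. The rest of the plane has area at most $C_0\tau$, which proves the bound for $\Re R$. The lower bound is shown in Section VI-A. ∎

Theorem 2 has three direct consequences.

1) *TF sparsity is low effective rank.* At any threshold, the number of significant KL eigenvalues equals $N$ times the area occupied by the spectrum, up to $C\sqrt{SN}$.

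2) *Szegő's formula holds for all test functions of bounded variation.* Integration by parts gives
$$\Big|\frac1N{\rm tr}\,\psi(\mathbf H)-\int_{\mathbb T^2}\psi(W(z))\,dz\Big|\le C\sqrt\sigma\;{\rm TV}(\psi),$$
where ${\rm TV}$ denotes total variation. For the mutual information in white noise, take $\psi(\xi)=\log(1+\gamma\xi)$ with $\xi$ clipped to $[0,\|\boldsymbol\Gamma\|]$. The error is then at most $C\sqrt\sigma\log(1+\gamma\|\boldsymbol\Gamma\|)$, which grows only logarithmically with the signal-to-noise ratio.

3) *Local power ratios give the generalized eigenvalues.* If $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2\in\mathcal U$ and $\boldsymbol\Gamma_2\succ\mathbf 0$, then
$$D(\boldsymbol\Gamma_2^{-1}\boldsymbol\Gamma_1,\,W_1/W_2)\le C\sqrt\sigma,$$
whatever the condition number of $\boldsymbol\Gamma_2$. Indeed, Sylvester's law of inertia gives $\mathcal N(\boldsymbol\Gamma_2^{-1}\boldsymbol\Gamma_1,\xi)=\mathcal N(\boldsymbol\Gamma_1-\xi\boldsymbol\Gamma_2,0)$, and the set $\{W_2\le0\}$ has area at most $C\sqrt\sigma$.

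### B. An Improved Bound for the WVS

The choice between spectra is usually considered immaterial for underspread processes. In the worst case, however, the WVS describes the eigenvalues more accurately than the RS by a power of $N$.

**Theorem 3.** *For every $\mathbf H\in\mathcal U$,*
$$D(\mathbf H,W)\le C_{M,L}\,N^{-2/3}(\log N)^{2/3},\tag{10}$$
*where $C_{M,L}$ depends only on $M$ and $L$. If $M,L\ge4$ and $\sigma\le c$, some correlation matrix in $\mathcal U$ has $D(\boldsymbol\Gamma,W)\ge c\,\sigma^{2/3}$.*

The upper bound is derived in Appendix C and the lower bound in Section VI-B. The atoms (4) cannot resolve a strip of width about $N^{-1/2}$ around a level curve. We replace them by atoms of length about $N^{-1/3}$ and width about $N^{-2/3}$ that follow the level curves.

Two facts make this possible for arbitrarily degenerate curves. First, a wide isotropic Gaussian is a mixture of such atoms with *any* common orientation. The orientation can therefore vary freely without disturbing the resolution of the identity. Second, Bézout's theorem limits how often the gradients of $\log|W|$ at nearby points are both large and differently oriented.

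## V. Compressive RS Estimator

In this section, $\mathbf x$ is circularly symmetric Gaussian with nonzero $\boldsymbol\Gamma\in\mathcal U$.

### A. The Estimator

Let $P$ be the number of measurements, and let $\eta\in(0,1)$ be the fraction of the plane on which we accept a failure. Put
$$\lambda=C_0/\eta,\qquad r=1/(4\lambda),\qquad n_0=\lceil\log_2(P/S)\rceil.$$
We use a standard higher-order kernel [24]. With the orthonormal Legendre polynomials $\Psi_i$, let $k_0(u)=\sum_{i=0}^{n_0}\Psi_i(0)\Psi_i(u)$ on $[-1,1]$, and let $k_0=0$ elsewhere. Define
$$k(t,f)=\frac{LM}{r^2}\,k_0(Lt/r)\,k_0(Mf/r).$$
Integration against $k$ evaluates every polynomial of degree at most $n_0$ at the origin. Since $\Psi_i(0)^2\le1$, we have $\int k_0^2\le n_0+1$, and hence
$$\int|k|\le2(n_0+1),\qquad\int k^2\le16\lambda^2ML\,(n_0+1)^2.\tag{11}$$
We regard $k$ as a function on $\mathbb T^2$. The estimator consists of three steps.

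1. Draw $z_1,\dots,z_P$ independently and uniformly from $\mathbb T^2$.
2. Acquire the linear measurements $y_p=\mathbf g_{z_p}^H\mathbf x$.
3. Compute $\displaystyle\hat R(z)=\frac1P\sum_{p=1}^Pk(z_p-z)\,|y_p|^2$.

### B. Bound on the Relative MSE

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. If $C_1S/\eta^2\le P\le N$, then*
$${\rm E}\{|\hat R(z)-R(z)|^2\}\le\frac C{\eta^2}\,\frac SP\,\log^2\!\Big(\frac PS\Big)\,|R(z)|^2\tag{12}$$
*for all $z$ outside a set of area at most $\eta$. This set depends only on $\boldsymbol\Gamma$ and $\eta$. The expectation is over $\mathbf x$ and $z_1,\dots,z_P$.*

*Proof.* The excluded set is $\{\Lambda>\lambda\}$, whose area is at most $\eta$ by Lemma 2. Fix $z$ outside it. For large $C_1$ we have $\lambda\tau\le1$ and $P/S\ge4$.

Let $w-z$ lie in the support of $k$. Taylor expansion about $z$ and (5) give
$$|\partial^\alpha W(w)|\le e^{1/2}(\lambda L)^{\alpha_1}(\lambda M)^{\alpha_2}|W(z)|\quad\text{for all }\alpha.$$
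Write $Q(w)=\mathbf g_w^H\boldsymbol\Gamma\mathbf g_w$. Lemma 1, applied at $w$ with $K=1$ and $\delta=2\lambda\tau|W(z)|$, yields
$$\|\boldsymbol\Gamma\mathbf g_w\|\le C|W(z)|,\qquad|Q(w)-W(w)|\le C\lambda\tau|W(z)|.\tag{13}$$

*1) Bias:* The mean of $\hat R(z)$ is $\int k(w-z)Q(w)\,dw$. On the support of the kernel, the Taylor terms of $W$ of total degree $i$ sum in modulus to at most $2^{-i}|W(z)|/i!$. The kernel reproduces the terms with $i\le n_0$. Thus (11) and (13) give
$$|{\rm E}\{\hat R(z)\}-W(z)|\le C(n_0+1)(2^{-n_0}+\lambda\tau)\,|W(z)|.$$

*2) Variance:* Condition on $\mathbf x$ and use the Gaussian fourth-moment formula. This gives
$${\rm var}\{\hat R(z)\}\le\frac2P\int k(w-z)^2Q(w)^2\,dw+\iint k(w-z)k(w'-z)\,|\mathbf g_{w'}^H\boldsymbol\Gamma\mathbf g_w|^2\,dw\,dw'.$$
By $ab\le(a^2+b^2)/2$ and Lemma 1(a), the double integral is at most $N^{-1}\int k(w-z)^2\|\boldsymbol\Gamma\mathbf g_w\|^2dw$. Using (11), (13), and $P\le N$, we obtain
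$${\rm var}\{\hat R(z)\}\le C\lambda^2(n_0+1)^2\,\frac SP\,W(z)^2.$$

*3) MSE:* We have $2^{-n_0}\le S/P$ and $\tau^2\le S/P$, so the squared bias obeys the same bound as the variance. Finally, (7) gives $|R(z)-W(z)|\le\lambda\tau|W(z)|/10$, and in particular $|W(z)|\le2|R(z)|$. This proves (12). ∎

### C. Lower Bound on the Number of Measurements

**Theorem 5.** *Let $\sigma\le1/16$ and $P\ge S$. Let $\boldsymbol\Phi\in\mathbb C^{P\times N}$ be fixed or drawn independently of $\mathbf x$. For every estimator $\hat R$ based on $\boldsymbol\Phi$ and $\boldsymbol\Phi\mathbf x$, there is a $\boldsymbol\Gamma\in\mathcal U$ with $\|\boldsymbol\Gamma-\mathbf I\|\le1/2$ such that*
$${\rm E}\,\Big|\Big\{z:|\hat R(z)-R(z)|\ge c\sqrt{S/P}\,|R(z)|\Big\}\Big|\ge\frac3{16}.$$

The proof is given in Appendix D. By Markov's inequality, no estimator can then guarantee a relative MSE below $cS/P$ outside an area $\eta\le1/8$.

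For fixed $\eta\le1/8$ and small $\epsilon$, the number of measurements needed for relative accuracy $\epsilon$ thus lies between $cS/\epsilon^2$ and $C_\eta S\log^2(1/\epsilon)/\epsilon^2$, provided the latter is at most $N$. The required fraction of the Nyquist rate is proportional to $\sigma$, whatever the dynamic range.

## VI. Examples

### A. A Process with a Spectral Null Along Chirps

Let $m_0=\lfloor M/2\rfloor$, $l_0=\lfloor L/2\rfloor$, and $\mathbf U=\mathbf S_{m_0,l_0}$. Put $\boldsymbol\Gamma=(2\mathbf I-\mathbf U-\mathbf U^H)^2\succeq\mathbf 0$. Since $\mathbf U^2=\mathbf S_{2m_0,2l_0}$, we have $\boldsymbol\Gamma\in\mathcal U$. With $\theta=2\pi(l_0t-m_0f)$ reduced modulo $2\pi$ and $\beta=\pi m_0l_0/N$, formula (2) gives
$$\Re R=6-8\cos\beta\cos\theta+2\cos4\beta\cos2\theta=\theta^4-12\beta^2+O(\theta^6+\beta^2\theta^2+\beta^4).$$
For small $\sigma$, this is negative wherever $|\theta|\le\sqrt\beta$. That set has area $\sqrt\beta/\pi\ge c\sqrt\sigma$, although $\boldsymbol\Gamma$ has no negative eigenvalue. Letting $\xi\uparrow0$ proves the lower bound in Theorem 2.

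### B. A Process with a Curved Spectral Null

Let $m_0=\lfloor M/4\rfloor$ and $l_0=\lfloor L/4\rfloor$. Use the variables $u=2\pi l_0t$ and $v=2\pi m_0f$, and put $\beta=2\pi m_0l_0/N$. Let $\mathbf A$ have the WVS $a=\cos u+\cos v-1$, and take $\boldsymbol\Gamma=\mathbf A^4\in\mathcal U$.

The shift matrices satisfy $\mathbf S_{m,l}\mathbf S_{m',l'}=e^{j\pi(lm'-ml')/N}\mathbf S_{m+m',l+l'}$. Hence squaring a matrix turns a bounded WVS $b(u,v)$ of bounded degree into $b^2-\frac{\beta^2}4\det\nabla^2b+O(\beta^4)$. Applying this twice gives
$$W=a^4-\beta^2a\,(a_{uu}a_v^2+a_{vv}a_u^2)+O(\beta^2a^2+\beta^4).$$
At $(u,v)=(\pi/2,0)$, we have $a=0$ and $\nabla a\ne0$, and the factor in parentheses equals $-1$. For small $\sigma$, it follows that $W<0$ wherever $-\frac12\beta^{2/3}\le a\le-\frac14\beta^{2/3}$ in a fixed neighborhood of this point. The corresponding subset of $\mathbb T^2$ has area at least $c\,\sigma^{2/3}$. Since $\boldsymbol\Gamma\succeq\mathbf 0$, this proves the lower bound in Theorem 3.

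### C. Leakage of the MVU Estimator

Let $L\ge3$, and let $\mathbf x$ be Gaussian with $\boldsymbol\Gamma={\rm diag}(\sin^{2L}(\pi n/N))$. Then $R\le2^{-L}$ on half of the plane. The part $m=0$ of the MVU estimator in [1] is
$$\frac1N\sum_{n'\in[N]}\frac{\sin((2L+1)\pi(n-n')/N)}{\sin(\pi(n-n')/N)}\,|x[n']|^2,$$
and it is uncorrelated with the parts $m\ne0$. The terms with $|n'-N/2|\le N/L$ contribute a variance of at least $c/(NL)$ for every $n$. The relative MSE is therefore at least $c\,4^L/(NL)$ on half of the plane. At fixed $\sigma$ and $M$, this diverges exponentially with $N$. The relative bound in (12) stays constant when $P/N$ is fixed.

## VII. Conclusion

For a process with rectangular EAF support, the spectrum keeps its meaning at every level. Its distribution matches that of the KL eigenvalues up to $C\sqrt\sigma$, and the RS and the WVS agree in relative terms on most of the plane. For Gaussian processes, it can be estimated to relative accuracy from a number of linear measurements proportional to $S$.

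Three limitations remain. First, the constant in (10) depends on $M$ and $L$. Uniformly in these parameters, we only know that the worst-case remainder for the WVS lies between $c\,\sigma^{2/3}$ and $C\sigma^{1/2}$. Second, we do not claim that the logarithms in (10) and (12), or the dependence on $\eta$, are optimal. Third, unlimited dynamic range relies on exact EAF support. If only $\|\boldsymbol\Gamma-\mathbf H\|\le\nu$ for some $\mathbf H\in\mathcal U$, the eigenvalue bounds for $\mathbf H$ carry over to $\boldsymbol\Gamma$ with the levels displaced by at most $\nu$.

## Appendix A: Gaussian Atoms

We prove Lemma 1. On $L^2(\mathbb R)$, define $(\mathsf S_z\phi)(s)=e^{j2\pi Nf(s-t/2)}\phi(s-t)$. Substitution shows that $\Pi\mathsf S_{(m,l)/N}=\mathbf S_{m,l}\Pi$. Hence $\mathbf H\Pi=\Pi\mathsf H$, where $\mathsf H=\sum h_{m,l}\mathsf S_{(m,l)/N}$ is the Weyl operator with symbol $W$. For a Schwartz function $\phi$, Poisson summation gives
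$$\|\Pi\phi\|^2=\sum_{\gamma\in\mathbb Z^2}(-1)^{N\gamma_1\gamma_2}\langle\mathsf S_\gamma\phi,\phi\rangle.\tag{14}$$

We use the metaplectic covariance of the Weyl calculus [18] in the following form. Let $\varphi(s)=2^{1/4}e^{-\pi s^2}$. There is a unitary operator $\mathsf U$, preserving the Schwartz space, such that $\varphi_{z,\mathbf B}=\mathsf S_z\mathsf U\varphi$. Conjugation by $\mathsf S_z\mathsf U$ turns $\mathsf H$ into the standard Weyl operator ${\rm Op}(b)$. Up to a phase, it turns $\mathsf S_\gamma$ into the standard TF shift by $\mathbf B^{-1}\gamma$.

*1) Part (a):* Consider entry $(n,n')$ of $\int\Pi\mathsf S_z\phi\,(\Pi\mathsf S_z\phi)^Hdz$. Integration over $f$ removes all terms except those with $n+rN=n'+r'N$. Integration over $t$ then gives $\|\phi\|^2/N$ for $n=n'$, and zero otherwise.

The ambiguity function of $\varphi$ has modulus $e^{-\pi\|w\|^2/2}$. By (14),
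$$\big|\|\mathbf g_{z,\mathbf B}\|^2-1\big|\le\sum_{\gamma\ne0}e^{-\pi\|\gamma\|^2/(2\|\mathbf B\|^2)}\le C\|\mathbf B\|^2.$$

*2) Part (b):* The vector to be bounded is $\Pi\mathsf S_z\mathsf U\phi$, where $\phi={\rm Op}(b-b(0))\varphi$. The symbol $e^{j2\pi(\omega_1w_1+\omega_2w_2)}$ maps $\varphi$ to $e^{j2\pi\omega_1(s+\omega_2/2)}\varphi(s+\omega_2)$. By linearity,
$$\phi(s)=\varphi(s)\,\Big[e^{(\partial_2^2-j\partial_1\partial_2)/(4\pi)}\big(b-b(0)\big)\Big](s,js).$$
Expand the bracket in a Taylor series at the origin. By the hypothesis, its modulus is at most $\delta e^{K^2/(2\pi)+2K|s|}$. Hence $|\phi(s)|\le C_K\delta e^{-\pi s^2/2}$.

The Fourier transform fixes $\varphi$ and rotates the symbol by a right angle, so the Fourier transform of $\phi$ obeys the same bound. The ambiguity function of $\phi$ is therefore bounded by $C_K\delta^2e^{-\pi w_i^2/4}$ for both $i=1$ and $i=2$, and thus by $C_K\delta^2e^{-\pi\|w\|^2/8}$. Since $\|\mathbf B^{-1}\gamma\|\ge\|\gamma\|$, the claim follows from (14).

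## Appendix B: The Pointwise Bernstein Inequality

*1) One variable:* Let $u\not\equiv-\infty$ be subharmonic and $1$-periodic on $\mathbb C$, with $u(x+jy)\le A+\omega|y|$. We claim that, for every $\nu>0$,
$$u(x+\zeta)\le u(x)+2\nu|\zeta|\quad\text{for all }\zeta\in\mathbb C\tag{15}$$
holds outside a set of $x\in[0,1)$ of measure at most $C\omega/\nu$.

Let $\mathcal P_y$ denote convolution with the Poisson kernel. After subtraction of the linear growth, $u$ is bounded above on a horizontal half-plane. The maximum principle in the variable $e^{\pm j2\pi\zeta}$ then gives, for real $y_0$ and $y>0$,
$$u(x+jy_0\pm jy)\le\mathcal P_y[u(\cdot+jy_0)](x)+\omega y.\tag{16}$$
In particular, $u$ is integrable over a real period. Define the harmonic function $v(x+jy)=\mathcal P_yu(x)+\omega y$ for $y>0$.

By (16), $u(x\pm jy)\le v(x+jy)$. Applying (16) once more, from the line $y_0=-y/2$, gives
$$u(x)\le\mathcal P_{y/2}[u(\cdot-jy/2)](x)+\omega y/2\le v(x+jy).$$
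Applying $\mathcal P_{y'}$ to this inequality shows that $v$ is nondecreasing in $y$. Thus the analytic function $\Theta=\partial_yv+j\partial_xv$ has nonnegative real part. It is periodic and tends to $\omega$ as $y\to\infty$.

Consequently, $\log|1+\Theta/\nu|$ is a nonnegative harmonic function whose mean over a period is $\log(1+\omega/\nu)\le\omega/\nu$. It exceeds $\frac12\log2$ wherever $|\Theta|>\nu$.

We now use the maximal theorem [17, Ch. I]. For a nonnegative periodic harmonic function with mean $m$, the supremum over the cone $\{x+s+jy:|s|\le y\}$ exceeds $a$ only on a set of $x\in[0,1)$ of measure at most $Cm/a$. Hence, outside a set of measure $C\omega/\nu$, we have $\|\nabla v\|\le\nu$ throughout the cone at $x$. Also, $v(x+jy)\to u(x)$ as $y\downarrow0$ for almost every $x$. Integrating along a vertical and then a horizontal segment in the cone yields
$$u(x+\zeta)\le v(x+\Re\zeta+j|\zeta|)\le u(x)+2\nu|\zeta|,$$
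which is (15).

*2) Two variables:* Let $u=\log|W|$ on $\mathbb C^2$, so that $u\le A+2\pi L|\Im\zeta_1|+2\pi M|\Im\zeta_2|$. For $\lambda'>2\pi$ and real $t$, put
$$u_1(t,\zeta_2)=\sup_{\zeta_1\in\mathbb C}\big[u(t+\zeta_1,\zeta_2)-\lambda'L|\zeta_1|\big].$$
The function $e^{u_1}$ is the supremum of a locally equicontinuous family and is therefore continuous. Hence $u_1(t,\cdot)$ is subharmonic. It is also periodic, not identically $-\infty$, and at most $A+2\pi M|\Im\zeta_2|$.

Apply (15) to $u(\cdot,f)$ for almost every real $f$. This gives $u_1(t,f)\le u(t,f)$ outside an area $C/\lambda'$. Next apply (15) to $u_1(t,\cdot)$. This gives $u_1(t,f+\zeta_2)\le u_1(t,f)+\lambda'M|\zeta_2|$ for all $\zeta_2$, outside another area $C/\lambda'$. At all remaining points,
$$|W(z+\zeta)|\le|W(z)|\,e^{\lambda'(L|\zeta_1|+M|\zeta_2|)}\quad\text{for all }\zeta\in\mathbb C^2.$$
Cauchy's estimate with radii $\alpha_1/(\lambda'L)$ and $\alpha_2/(\lambda'M)$, together with $i!\le i^i$, gives (5) with $\lambda=e\lambda'$. For $\lambda\le2\pi e$, Lemma 2 is trivial once $C_0\ge2\pi e$.

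## Appendix C: Derivation of Bound (10)

In this appendix, constants may depend on $M$ and $L$. As before, we take $\xi=0$. We may assume that $N$ is large and that $W$ is not constant. Put
$$\mathbf p=\nabla W/W,\qquad\ell=(N\log^2N)^{-1/3},\qquad d=1/(N\ell)\le\ell,\qquad\mathcal Q=[-1,1]^2.$$

*1) A local estimate:* Consider sums $b$ of at most $S$ exponentials on $\mathbb R^2$ whose real angular frequencies have norm at most $2\pi(M+L)$. There is a constant $K\ge1$ such that
$$|\partial^\alpha b(0)|\le K^{1+|\alpha|}\sup_{\mathcal E}|b|\tag{17}$$
for all such $b$, all $\alpha$, and all $\mathcal E\subseteq\mathcal Q$ of area at least $2$. This is a weak form of the Turán–Nazarov lemma [25], and it can be seen as follows.

In each variable, $b$ solves a monic differential equation of order $S$ with bounded constant coefficients. Hence $|\partial^\alpha b(0)|\le C^{|\alpha|}\|b\|_*$, where $\|b\|_*=\max_{\alpha_1,\alpha_2<S}|\partial^\alpha b(0)|$. Suppose that $\|b_i\|_*=1$ while $\sup_{\mathcal E_i}|b_i|\to0$. A subsequence then converges locally uniformly to a nonzero entire function that vanishes on a real set of positive area. This is impossible, and (17) follows.

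For nonzero $b$, let $\mu(b)$ be the smallest median of $\|\nabla b\|/|b|$ on $\mathcal Q$. Apply (17) to $\partial_1b$ and $\partial_2b$ on the set where $\|\nabla b\|\le\mu(b)|b|$. For $\alpha\ne0$, this gives $|\partial^\alpha b(0)|\le K^{|\alpha|}\mu(b)\sup_{\mathcal Q}|b|$. Taylor expansion then gives $\sup_{\mathcal Q}|b|\le|b(0)|+e^{2K}\mu(b)\sup_{\mathcal Q}|b|$. With $\mu_0=e^{-2K}/2$, we conclude that
$$\mu(b)\le\mu_0\quad\Longrightarrow\quad|\partial^\alpha b(0)|\le2\mu(b)K^{|\alpha|}|b(0)|\quad\text{for all }\alpha\ne0.\tag{18}$$

It also follows that, for all $v\in\mathbb R^2$ with $b(v)\neq0$,
$$1\wedge\frac{\|\nabla b(v)\|}{|b(v)|}\le Ce^{2K\|v\|}\,(1\wedge\mu(b)).\tag{19}$$
This is trivial if $\mu(b)>\mu_0$ or $\mu(b)e^{2K\|v\|}>1/4$. Otherwise, (18) gives $|b(v)|\ge|b(0)|/2$ and $\|\nabla b(v)\|\le C\mu(b)e^{2K\|v\|}|b(0)|$.

*2) Atoms that follow the level curves:* Draw $z_0$ uniformly from $[0,1)^2$. Put
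$$b_0(v)=W(z_0+\ell v),\qquad\mathbf q(v)=\nabla b_0(v)/b_0(v)=\ell\,\mathbf p(z_0+\ell v).$$
By (18), $\mu(b_0)>0$. Draw $v'$ uniformly from $\{v\in\mathcal Q:\|\mathbf q(v)\|\ge\mu(b_0)\}$, which has area at least $2$. Choose a positively oriented orthonormal basis $(\mathbf e,\mathbf e_\perp)$ with $\mathbf e\perp\mathbf q(v')$. With independent copies $G,G'$ of the Gaussian vector of Section II-B, set
$$\mathbf B=(\ell\mathbf e,\ d\mathbf e_\perp),\qquad z=z_0+\sqrt{\ell^2-d^2}\,G_1'\,\mathbf e_\perp,\qquad w=z+\mathbf BG.$$
Given $(z_0,v')$, the vector $V=(w-z_0)/\ell$ has the law of $G$. Thus $V$ is independent of $(z_0,v')$, and $w$ is uniform on $\mathbb T^2$.

Given $(z_0,v')$, the mean of the projectors onto $\varphi_{z,\mathbf B}$ has the law of $z_0+\ell G$ as its Wigner distribution. This mean therefore does not depend on $\mathbf e$. Consequently, ${\rm E}\{\mathbf g_{z,\mathbf B}\mathbf g_{z,\mathbf B}^H\}$ is unchanged if $\mathbf e$ is replaced by a fixed direction. By Lemma 1(a), it equals $\mathbf I/N$. Hence
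$$\mathcal N(\mathbf H,0)/N={\rm E}\{\|\mathbf P_+\mathbf g_{z,\mathbf B}\|^2\},\qquad|\{W>0\}|=\Pr\{W(w)>0\}.\tag{20}$$

Let $b=W(z+\mathbf B\,\cdot)$, and suppose that $\mu(b)\le\mu_0$. By (18) and Lemma 1(b), we have $\rho\le C\mu(b)$ in (9). Moreover, (18) gives $|b(G)-b(0)|\le2\mu(b)e^{2K\|G\|}|b(0)|$. Thus $W(w)$ and $W(z)$ have different signs with conditional probability at most $C\mu(b)^2$. The two quantities in (20) therefore differ by at most $C\ell^2+C\,{\rm E}\{(1\wedge\mu(b))^2\}$.

The density of $G$ is bounded below on $\mathcal Q$, and $\nabla b(G)/b(G)=\mathbf B^T\mathbf p(w)$. By the definition of the median,
$${\rm E}\{(1\wedge\mu(b))^2\}\le C\,{\rm E}\{(1\wedge d\|\mathbf p(w)\|)^2\}+C\,{\rm E}\{(1\wedge|\mathbf e^T\mathbf q(V)|)^2\}.\tag{21}$$
Since $\|\mathbf p\|\le(L+M)\Lambda$, the first term is at most $Cd$ by (6).

*3) Second term in (21):* We use (19), the inequality $\mu(b_0)\le\|\mathbf q(v')\|$, and the identity $\|\mathbf q(v')\|\,|\mathbf e^T\mathbf q(V)|=|\det(\mathbf q(V),\mathbf q(v'))|$. They give
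$$\begin{aligned}(1\wedge|\mathbf e^T\mathbf q(V)|)^2&\le(1\wedge\|\mathbf q(V)\|)\,(1\wedge|\mathbf e^T\mathbf q(V)|)\\&\le Ce^{2K\|V\|}\big(1\wedge|\det(\mathbf q(V),\mathbf q(v'))|\big).\end{aligned}$$
The conditional density of $v'$ is at most $1/2$ on $\mathcal Q$. Integrating first over $z_0$, we see that the second term in (21) is at most $C\sup_yJ(y)$, where
$$J(y)=\int_{\mathbb T^2}1\wedge\ell^2\big|\det(\mathbf p(z),\mathbf p(z+y))\big|\,dz.$$

Normalize $\sup|W|=1$. The modulus of a trigonometric polynomial of degree $n$ is a constant times a product of at most $2n$ factors $|e^{j2\pi t}-\zeta_i|$. Each factor is at least $\ell^2$ times its maximum outside a set of measure $\ell^2$. Apply this in $t$, on the line through a maximum of $|W|$, and then in $f$. It follows that $|W|\ge\ell^{4(L+M)}$ outside an area $2(L+M)\ell^2$. The points where this bound fails at $z$ or at $z+y$ contribute at most $C\ell^2$ to $J(y)$.

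On the remaining set, consider the map
$$z\mapsto\big(\log|W(z)|,\ \log|W(z+y)|\big).$$
Its Jacobian is $\det(\mathbf p(z),\mathbf p(z+y))$, and its range lies in a square of side $C\log(1/\ell)$. For each of four sign choices, a preimage of a given point solves two polynomial equations of degree at most $2(L+M)$ in $(e^{j2\pi t},e^{j2\pi f})$. By Bézout's theorem, there are at most $16(L+M)^2$ preimages with nonzero Jacobian. The area formula now gives $J(y)\le C\ell^2\log^2(1/\ell)$.

*4) Combining the bounds:* The two quantities in (20) differ by at most
$$C\big(\ell^2\log^2(1/\ell)+d\big)\le CN^{-2/3}(\log N)^{2/3}.$$
No constant depends on $\mathbf H$. Applying the result to $\mathbf H-\xi\mathbf I$ proves (10).

## Appendix D: Derivation of the Lower Bound

We prove Theorem 5 by Assouad's method [24]. For $p\in[L+1]$, let
$$a_p(t)=\frac1{L+1}\sum_{l=0}^Le^{j2\pi l(t-p/(L+1))}.$$
Define $b_q(f)$ for $q\in[M+1]$ in the same way, with $M$ in place of $L$. Then $\sum_p|a_p|^2=\sum_q|b_q|^2=1$. Write $|b_q(f)|^2=\sum_{|m|\le M}e_{q,m}e^{-j2\pi mf}$, and note that $\sum_m|e_{q,m}|=1$. Put
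$$\mathbf C_{p,q}=\mathbf A_p\Big(\sum_me_{q,m}\mathbf S_{m,0}\Big)\mathbf A_p^H,\qquad\mathbf A_p={\rm diag}(a_p(n/N)).$$
These $(L+1)(M+1)\ge S/4$ matrices are positive semidefinite, belong to $\mathcal U$, and sum to $\mathbf I$.

The RS of $\mathbf C_{p,q}$ is $a_p(t)\sum_me_{q,m}a_p^*(t-m/N)e^{-j2\pi mf}$. It differs from $|a_p(t)|^2|b_q(f)|^2$ by at most $\pi ML/N$. Its modulus is therefore at least $(2/\pi)^4-\pi\sigma/4\ge1/10$ on the cell
$$\Big|t-\frac p{L+1}\Big|\le\frac1{2(L+1)},\qquad\Big|f-\frac q{M+1}\Big|\le\frac1{2(M+1)}.$$
These cells tile $\mathbb T^2$.

Let $\boldsymbol\Gamma=\mathbf I+\epsilon\sum_{p,q}\theta_{p,q}\mathbf C_{p,q}$ with independent uniform signs $\theta_{p,q}$ and $\epsilon=c\sqrt{S/P}\le1/2$. Then $\|\boldsymbol\Gamma-\mathbf I\|\le1/2$. Condition on $\boldsymbol\Phi$. Without loss of information, we may replace its rows by an orthonormal basis of their span.

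All covariances of $\boldsymbol\Phi\mathbf x$ now have eigenvalues in $[1/2,3/2]$. Flipping $\theta_{p,q}$ thus changes the law of $\boldsymbol\Phi\mathbf x$ by a Kullback–Leibler divergence of at most
$$C\epsilon^2\|\boldsymbol\Phi\mathbf C_{p,q}\boldsymbol\Phi^H\|_{\rm F}^2\le C\epsilon^2\,{\rm tr}\{\boldsymbol\Phi\mathbf C_{p,q}\boldsymbol\Phi^H\}.$$
The average over $(p,q)$ is at most $C\epsilon^2P/S$. For small $c$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$.

On its own cell, a flip changes $R(z)$ by at least $\epsilon/5$. The two-point testing bound, averaged over $z$ and the signs, shows that $\{|\hat R-R|\ge\epsilon/10\}$ has expected area at least $1/4$. Finally, $\int|R|^2=\|\boldsymbol\Gamma\|_{\rm F}^2/N\le9/4$, so $|R|\le6$ outside an area $1/16$. Hence $\{|\hat R-R|\ge\epsilon|R|/60\}$ has expected area at least $3/16$. After averaging over $\boldsymbol\Phi$, some fixed choice of signs attains this bound.
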